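\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}[1]{\mathrm{#1}}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\operatorname{var}}

\newtheorem{lemma}{Lemma}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}

\begin{document}

\title{The gap between minimum variance estimation of a
Gaussian random field and RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization in a reproducing kernel Hilbert space (RKHS) returns the
minimum variance estimate of a Gaussian random field when the noise is
Gaussian and the loss is quadratic. For other noise models, Aravkin, Bell,
Burke and Pillonetto showed that the matching loss returns a MAP estimate,
which lies in the same finite-dimensional subspace as the minimum variance
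estimate. We determine when a better loss can close the gap between the two.
Let the kernel matrices have eigenvalues bounded away from zero and infinity,
and let the noise be log-concave and not Gaussian, as it is for the absolute
value, Vapnik and Huber models. Then the excess error per location of the
best RKHS estimate tends to zero if and only if the minimum variance at a
typical location becomes insensitive to the removal of any one measurement
taken elsewhere.

The lower bound holds for every non-Gaussian noise with finite variance and
for all losses, convex or not. For a Gaussian or Mat\'ern kernel on a grid of
fixed spacing, it shows that every loss misses the minimum variance by a
factor that stays away from one as the grid grows. The upper bound requires
no randomness in the kernel matrix.
\end{abstract}

\section{Introduction}

A function $F:\mathcal{X}\to\B{R}$ is often recovered from measurements
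$y_i$ at locations $x_i$ by computing
\begin{equation}\label{Fhat}
\hat F\in\arg\min_{F\in\mathcal{H}}
\left(\sum_{i=1}^N W_i[y_i-F(x_i)]+\gamma\|F\|_{\mathcal H}^2\right),
\end{equation}
where the $W_i$ are loss functions, $\gamma>0$, and $\mathcal H$ is the RKHS
of a kernel $K$. Let $\overline K$ be the matrix with entries $K(x_i,x_j)$.
By the representer theorem \cite{SHS}, the fitted values
$\hat g_i=\hat F(x_i)$ satisfy
\begin{equation}\label{ghat}
\hat g\in\arg\min_{f\in\B{R}^N}
\left(\sum_{i=1}^N W_i(y_i-f_i)
+\gamma f^\R{T}\overline K^{-1}f\right).
\end{equation}

Suppose that $F$ is a Gaussian random field with covariance proportional to
$K$. With Gaussian noise and quadratic loss, $\hat F$ is the posterior mean,
that is, the minimum variance estimate \cite{KW}. Aravkin, Bell, Burke and
Pillonetto \cite{ABBP} considered general noise. They proved that if the
losses are the negative log densities of the noise, then $\hat F$ gives the
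maximum a posteriori (MAP) estimate on every finite set containing the
$x_i$. They also proved that the minimum variance estimate is, like
$\hat F$, a combination of the sections $K(x_i,\cdot)$, and they gave an
example with $N=1$ in which the two estimates differ.

That example can be repaired by changing the loss. Gribonval \cite{Grib} and
Gribonval and Machart \cite{GM} showed that a posterior mean under Gaussian
noise always solves a penalized least squares problem. When signal and noise
exchange roles, this says that the minimum variance estimate solves
\eqref{ghat} with the sum of losses replaced by one function of all $N$
residuals. For $N=1$ this function is an ordinary loss. In general it is
defined through an $N$-dimensional integral and need not split into a sum.
Conditions for exact splitting are discussed in \cite{GM}.

Work on large random systems suggests that a sum of losses can nevertheless
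be almost optimal. Bean, Bickel, El Karoui and Yu \cite{BBEY} found the best
loss for regression with Gaussian designs. Advani and Ganguli \cite{AG}
argued heuristically that, for such designs and log-concave models, smoothed
losses and penalties attain the minimum variance. Rigorous limits on convex
regularization are given in \cite{CM} for Gaussian designs and in \cite{TYR}
for rotationally invariant designs. Among other lower bounds, \cite{ZWJ}
constructs a sparse regression design on which separable penalties miss the
minimax rate, and \cite{Liu} shows in fixed dimension that, for a compactly
supported prior, one penalty cannot serve two noise levels. These results do
not say whether \eqref{Fhat} can approach the minimum variance for a given
kernel and a given noise law.

{\em This paper gives a necessary and sufficient condition, uniform in $N$,
for the best choice of losses to approach the minimum variance.}
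The condition is that no single measurement should matter at another
location. It applies to arbitrary well-conditioned kernel matrices and to
each fixed log-concave non-Gaussian noise. Standard kernels on a grid violate
it. For them, the MAP interpretation in \cite{ABBP} cannot be improved to a
minimum variance interpretation, even approximately and even after the
losses are redesigned.

Section~\ref{Model} gives the model, and Section~\ref{Main} states the lower
and upper bounds. Section~\ref{Summable} treats kernels with summable
correlations. Section~\ref{Examples} compares two kernel matrices with equal
spectra, and Section~\ref{Conclusion} concludes. The main proofs are
collected in Section~\ref{Appendix}.

\section{Statistical Model}\label{Model}

We write $|\cdot|$ for the Euclidean norm, $\B{1}_i$ for the $i$th coordinate
vector, and $y_{-S}$ for $y$ with the coordinates in $S$ removed. The data are
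\[
y_i=g_i+e_i,\qquad g_i=F(x_i),\qquad i=1,\ldots,N,
\]
where $N\ge2$. Numbers $0<a\le b$ and a law $\nu$ on $\B{R}$ are fixed
throughout. The letter $C$ denotes constants that depend only on $a,b,\nu$.

\begin{assumption}\label{Field}
The field $F$ is Gaussian with mean zero and covariance $\lambda K$. The
eigenvalues of $\Sigma=\lambda\overline K$ lie in $[a,b]$.
\end{assumption}

\begin{assumption}\label{Noise}
The $e_i$ are independent of one another and of $F$. Their common law $\nu$
has mean zero and variance $\sigma^2\in(0,\infty)$, and is not Gaussian.
\end{assumption}

A known nonzero mean could be absorbed into the losses. We call $\nu$
log-concave if its density is proportional to $\exp(-V)$ with $V$ convex.
This includes the absolute value, Vapnik and Huber models of \cite{ABBP}.

The minimum variance estimate of $g$ is $\bar g=\E(g|y)$. For $j\ne i$, the
{\it influence} of measurement $j$ at location $i$ is the increase in the
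minimum variance caused by discarding $y_j$:
\begin{align*}
J_{ij}&=\E[g_i-\E(g_i|y_{-j})]^2-\E(g_i-\bar g_i)^2\\
&=\E\var(\bar g_i|y_{-j}).
\end{align*}
These numbers lie in $[0,b]$. We set
\[
J_i=\max_{j\ne i}J_{ij},\qquad J=\frac1N\sum_{i=1}^N J_i .
\]

\section{Excess error in reproducing kernel Hilbert spaces}\label{Main}

By an {\it RKHS estimate} we mean a measurable choice of global minimizer in
\eqref{ghat}, with finite minimum value. The losses
$W_i:\B{R}\to\B{R}\cup\{+\infty\}$ and the parameter $\gamma$ are arbitrary.
We also allow $\overline K$ in \eqref{ghat} to be replaced by any positive
definite matrix with condition number at most $b/a$. All these choices may
depend on $N$, $\Sigma$ and $\nu$, but not on $y$. The smallest excess error
per location is
\begin{align*}
\Delta&=\inf_{\hat g}\frac1N
\left(\E|\hat g-g|^2-\E|\bar g-g|^2\right)\\
&=\inf_{\hat g}\frac1N\E|\hat g-\bar g|^2 ,
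\end{align*}
where the infimum is over all RKHS estimates.

\subsection{Uncorrelated samples}

We first recall the losses used in \cite{Grib,BBEY,AG}. For $v>0$, let $p_v$
be the density of $\nu*\B{N}(0,v)$, and put $\psi_v=-p_v'/p_v$ and
\begin{equation}\label{Loss}
W^v(r)=\sup_{x\in\B{R}}\left(-\log p_v(r+x)-\frac{x^2}{2v}\right).
\end{equation}
If $\nu$ is log-concave, then $0\le\psi_v'\le1/v$. The expression in
parentheses is therefore convex in $r$ and concave in $x$. Hence $W^v$ is
convex, and evaluating at a stationary point in $x$ gives
\begin{equation}\label{Subgradient}
\psi_v(r)\in\partial W^v[r-v\psi_v(r)],\qquad r\in\B{R}.
\end{equation}
When $\Sigma=\R{diag}(v_1,\ldots,v_N)$, we have
$\bar g_i=v_i\psi_{v_i}(y_i)$. By \eqref{Subgradient}, $\bar g$ then solves
\eqref{ghat} with $W_i=W^{v_i}$ and $\gamma=1/(2\lambda)$. In this case both
$J$ and $\Delta$ are zero.

\subsection{Correlated samples: lower bound}

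Our first result shows that influence forces an excess error, whatever
losses are used.

\begin{proposition}\label{Lower}
For every $\eta>0$ there is $\delta>0$, depending only on $\eta,a,b,\nu$,
such that under Assumptions~\ref{Field} and \ref{Noise},
\[
J\ge\eta\quad\Longrightarrow\quad\Delta\ge\delta .
\]
Thus, when $J\ge\eta$, every RKHS estimate satisfies
\[
\E|\hat g-g|^2\ge(1+\delta/b)\,\E|\bar g-g|^2 .
\]
\end{proposition}

The constant does not depend on $N$. The proof uses the fact that each
residual of an RKHS estimate is tied by a monotone relation to one linear
combination of the data and the fitted values. By conditioning, we can test
such a relation in at most four dimensions. There it is incompatible with
influence, because of the complex zeros of the density of the data.

\subsection{Correlated samples: upper bound}

For log-concave noise, influence is the only obstruction.

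\begin{proposition}\label{Upper}
Let $\nu$ be log-concave. For every $\eta>0$ there is $\delta>0$, depending
only on $\eta,a,b,\nu$, such that under Assumptions~\ref{Field} and
\ref{Noise},
\[
J\le\delta\quad\Longrightarrow\quad\Delta\le\eta .
\]
An excess error of at most $\eta$ is achieved with the kernel $K$, with
$\gamma=1/(2\lambda)$, and with the convex losses $W_i=W^{v_i}$ for suitable
nonrandom $v_i\in[a,b]$.
\end{proposition}

Together, the two propositions show that for log-concave non-Gaussian noise,
and along any sequence of matrices satisfying Assumption~\ref{Field},
\begin{equation}\label{Iff}
\Delta\to0\quad\Longleftrightarrow\quad J\to0 .
\end{equation}

Mean field methods for Gaussian processes assume that $g_i$ is nearly
Gaussian given $y_{-i}$ \cite{OW}. This is false in general. The main step
toward Proposition~\ref{Upper} is that it becomes true, with a nonrandom
variance, for {\it every} $\Sigma$ satisfying Assumption~\ref{Field}, once a
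bounded number of measurements have been degraded. When influence is small,
degrading those measurements costs little.

\section{Kernels with summable correlations}\label{Summable}

When correlations decay, the hypothesis of Proposition~\ref{Lower} can be
checked from the entries of the kernel matrix.

\begin{proposition}\label{Kernel}
Suppose that Assumptions~\ref{Field} and \ref{Noise} hold and that
$\sum_k|\Sigma_{ik}|\le b$ for all $i$. Then
\[
\max_{j\ne i}\Sigma_{ij}^2\le CJ_i\qquad\text{for all }i .
\]
Consequently, if $N^{-1}\sum_i\max_{j\ne i}\Sigma_{ij}^2\ge\eta>0$, then
$\Delta$ is at least a positive number that depends only on $\eta,a,b,\nu$.
\end{proposition}

\begin{example}
Fix a Gaussian or Mat\'ern kernel on $\B{R}^d$, a scale $\lambda$, and a grid
spacing. Sample at all grid points in a cube. The covariance is summable
over the grid, and its spectral density on the grid is continuous and
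positive. Thus $a$ and $b$ can be chosen independently of the cube. Adjacent
grid points have a fixed nonzero covariance. For Laplace noise, or any other
noise satisfying Assumption~\ref{Noise}, there is therefore $\kappa>1$ such
that every RKHS estimate has at least $\kappa$ times the minimum mean squared
error, for cubes of every size $N\ge2$.
\end{example}

\section{An example with prescribed spectrum}\label{Examples}

The error of the best linear estimate depends only on $\sigma^2$ and the
eigenvalues of $\Sigma$. In contrast, the eigenvalues and the diagonal
together do not decide whether $\Delta$ tends to zero.

\begin{example}\label{Paley}
Let $\nu$ be log-concave, let $0<\theta<1$, and let $N\equiv1\pmod4$ be
prime. With $\chi$ the Legendre symbol modulo $N$, define
\[
\Sigma_{ii}=1,\qquad
\Sigma_{ij}=\theta\chi(i-j)/\sqrt N\quad(i\ne j).
\]
By the formula for Gauss sums, the eigenvalues are $1$, once, and
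$1\pm\theta$, each $(N-1)/2$ times. Here $J=O(N^{-1/2})$; see
Section~\ref{PaleyProof}. Hence $\Delta\to0$.

Now take instead the block diagonal matrix with one block $(1)$ and $(N-1)/2$
blocks
$\left(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\right)$.
It has the same eigenvalues and diagonal, but
Proposition~\ref{Kernel} keeps $\Delta$ away from zero.
\end{example}

\begin{remark}
Proposition~\ref{Lower} needs some restriction on the spectrum. Take $N=2$,
a symmetric $\nu$, and independent $g_1+g_2$ and $g_1-g_2$ with variances $M$
and $1/M$. As $M\to\infty$, the sum $y_1+y_2$ becomes independent of
$(e,y_1-y_2)$ in total variation, and $\E(e_1+e_2|y_1-y_2)=0$ by symmetry.
The minimum variance per location thus tends to $\sigma^2/2$, as does the
error with the best quadratic loss. With one measurement the limit is
$\sigma^2$. So $\Delta\to0$ while $J\to\sigma^2/2$.
\end{remark}

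\section{Conclusion}\label{Conclusion}

The RKHS estimate and the minimum variance estimate lie in the same subspace
\cite{ABBP}. For well-conditioned kernel matrices and log-concave
non-Gaussian noise, \eqref{Iff} says exactly when the losses can be chosen to
bring them together. This is possible when the information that a location
receives from elsewhere is spread over many measurements. It is impossible
when single measurements carry a fixed share of it.

The constants come from compactness and are not explicit. The results do not
cover parameters tuned from the data. They also do not cover increasingly
dense sampling of a bounded domain, as in the spline experiment of
\cite{ABBP}, since the condition number then grows with $N$.

\section{Appendix}\label{Appendix}

We use the following standard facts.
\begin{itemize}
\item If $z=\xi+\zeta$, with $\xi$ standard Gaussian and independent of
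$\zeta$, then the log density $L$ of $z$ satisfies
\begin{equation}\label{Tweedie}
\nabla L=-\E(\xi|z),\qquad \nabla^2L=\R{cov}(\xi|z)-\B{I}.
\end{equation}
\item If a sum of independent variables is Gaussian, then each term is
Gaussian or constant (Cram\'er \cite{Cramer}).
\item The zero set of a nonzero entire function is a locally finite union of
irreducible hypersurfaces. An entire function that vanishes on a nonempty
open part of one of them vanishes on all of it \cite{Chirka}.
\item Convolution and conditioning on coordinates preserve log-concavity.
For a log-concave law on $\B{R}$, the third absolute central moment is at
most a universal constant times the variance to the power $3/2$ \cite{SW}.
\item A log-concave random vector $z$ satisfies
\begin{equation}\label{KLS}
\var f(z)\le C_0\,\E|z|^2\;\E|\nabla f(z)|^2
\end{equation}
with a universal $C_0$ \cite{KLS,Bobkov}. Standard Gaussian measures,
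including Wiener measure, satisfy $\var f\le\E|\nabla f|^2$ \cite{Bogachev}.
A product measure satisfies such a Poincar\'e inequality with the largest
constant of its factors \cite{BGL}.
\end{itemize}
We write $\partial_u$ for the derivative along a vector $u$, and
$\partial_j$ for $\partial/\partial y_j$. We also put
$\bar c=\Sigma^{-1}\bar g$. By \eqref{Tweedie}, $-\bar c$ is the gradient of
the log density of $y$.

\subsection{Lemmas in bounded dimension}

The first lemma uses entire functions of order two, as does the proof of
Cram\'er's theorem.

\begin{lemma}\label{Entire}
Let $p=\exp(L)$ be the density of $\xi+\zeta$ on $\B{R}^d$, as in
\eqref{Tweedie}. Let $u,u'$ be linearly independent, let $\ell$ be a linear
function, and put
\[
X=\ell+\partial_uL,\qquad Y=\partial_{u'}L .
\]
If $\nabla X$ and $\nabla Y$ are linearly dependent at every point, then
$\partial_vL$ is affine for some nonzero $v$ in the real span of $u,u'$.
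\end{lemma}

\begin{IEEEproof}
The function $p$ is positive on $\B{R}^d$ and extends to an entire function
with $|p(z)|\le\exp(|\R{Im}\,z|^2/2)$. Let $Z$ be its zero set. By analytic
continuation, $dX\wedge dY=0$ on $\B{C}^d\setminus Z$.

{\it Step 1: $Z$ is a union of lines.}
Let $Z_0$ be an irreducible component. Near a point of $Z_0$ at which $Z$ is
smooth, write $p=\phi^k$ with $d\phi\ne0$. Then $X=A/\phi$ and $Y=B/\phi$,
where $A=\ell\phi+k\partial_u\phi$ and $B=k\partial_{u'}\phi$. Multiplying
$dX\wedge dY=0$ by $\phi^3$ gives
\[
\phi\,dA\wedge dB+(A\,dB-B\,dA)\wedge d\phi=0 .
\]
Thus $A\,dB-B\,dA$ vanishes on vectors tangent to $\{\phi=0\}$. On an open
part of this hypersurface, either $A=0$ or $B/A$ is constant. In both cases
$\partial_v\phi=0$ there, for a constant nonzero $v\in\B{C}u+\B{C}u'$. So
$p(z+tv)=0$ for small $t$ and for $z$ in an open part of $Z_0$. This identity
extends to all $t\in\B{C}$ and all $z\in Z_0$. Choosing one $v$ for each
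component gives a countable set $\mathcal V$ of directions.

{\it Step 2: in each plane the lines are parallel.}
Fix $z_0\in\B{R}^d$ and restrict $p$ to the plane $z_0+s_1u+s_2u'$,
$s\in\B{C}^2$. By Step 1, its zero set is a locally finite union of lines
with directions in $\mathcal V$. With subscripts denoting derivatives in $s$,
the hypothesis gives
\begin{equation}\label{MA}
L_{11}L_{22}-L_{12}^2=\ell(u')L_{12}-\ell(u)L_{22}.
\end{equation}
Suppose two of the lines meet, and move the origin to that point. Nearby,
$p$ is a nonvanishing holomorphic function times
$\prod_{k=1}^m\ell_k^{n_k}$, where $m\ge2$, $n_k\ge1$, and the $\ell_k$ are
pairwise nonproportional linear forms. Evaluate \eqref{MA} at
$\varepsilon s$, multiply by $\varepsilon^4$, and let $\varepsilon\to0$. The
result is
\[
\sum_{k<l}n_kn_l
\frac{\det(\nabla\ell_k,\nabla\ell_l)^2}{\ell_k(s)^2\ell_l(s)^2}=0 .
\]
Multiply by $\ell_1(s)^2$ and let $s$ tend to the point at which
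$\ell_l(s)=\det(\nabla\ell_1,\nabla\ell_l)$ for all $l$. We obtain
$n_1\sum_{l>1}n_l=0$, which is impossible.

All the lines therefore have one direction $v$. It can be scaled to be real,
since otherwise the lines would meet the real plane, where $p>0$. If there
are no lines, take $v=u$. The function $t\mapsto p(z_0+tv)$ has no zeros and
has order at most two. By Hadamard's factorization theorem it is the
exponential of a quadratic polynomial. Hence $\partial_v^3L(z_0)=0$.

{\it Step 3: one direction works everywhere.}
Only countably many directions occur in Step 2, so one of them occurs for a
set of $z_0$ of positive measure. For this $v$, analyticity gives
$\partial_v^3L=0$ on $\B{R}^d$. Thus
\[
L(z+tv)=L(z)+tf(z)+t^2q(z)/2 ,
\]
with $f=\partial_vL$ and $q=\partial_v^2L$. By \eqref{Tweedie},
\[
\nabla^2L+t\nabla^2f+t^2\nabla^2q/2\succeq-\B{I}
\qquad\text{for all }t\in\B{R}.
\]
So $q$ is convex. Since $p$ is bounded, $q\le0$, and hence $q$ is constant.
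The same inequality now forces $\nabla^2f=0$.
\end{IEEEproof}

A {\it local model} consists of nonzero vectors $u,u',w,w'\in\B{R}^d$, with
$d\le4$, and a random vector
\[
z=\xi+\zeta+ew+e'w' .
\]
Here $\xi,\zeta,e,e'$ are independent, $\xi$ is standard Gaussian, the
scalars $e,e'$ have law $\nu$, and
\[
u\cdot w=1,\qquad u\cdot w'=0,\qquad u\cdot\zeta=0 .
\]
Let $p=\exp(L)$ be the density of $z$, and let $z'$ be the projection of $z$
orthogonal to $w'$. We define
\[
X=u\cdot z+\partial_uL,\quad Y=\partial_{u'}L,\quad
\mathcal J=\E\var(\partial_uL|z').
\]
Note that $0\le\mathcal J\le|u|^2$, and that $\mathcal J=0$ exactly when
$\partial_{w'}\partial_uL$ vanishes identically.

\begin{lemma}\label{Exact}
The following hold in a local model.

(i) If $\nabla X$ and $\nabla Y$ are everywhere linearly dependent, then
$\mathcal J=0$.

(ii) If $\nu$ has a density and $\mathcal J=0$, then
$\partial_{w'}\partial_wL=0$ everywhere.
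\end{lemma}

\begin{IEEEproof}
(i) It suffices to find a linear combination $G$ of $X$ and $Y$ that is
affine and nonconstant, with $\partial_{w'}G=0$. Indeed, $\nabla X$ is then
everywhere a multiple of $\nabla G$, so that
$\partial_{w'}\partial_uL=\partial_{w'}X=0$.

If $u=\beta u'$, take $G=X-\beta Y=u\cdot z$. Otherwise Lemma~\ref{Entire}
gives $v=\beta u+\beta'u'\ne0$ such that $f=\partial_vL$ is affine. The
constant $q=\partial_vf$ is negative because $p$ is integrable. On each line
parallel to $v$, the density $p$ is proportional to $\exp[f^2/(2q)]$, so
$f(z)$ is Gaussian. It contains the independent summands $e\,\partial_wf$ and
$e'\partial_{w'}f$. Since $\nu$ is not Gaussian, Cram\'er's theorem gives
$\partial_wf=\partial_{w'}f=0$. Take
\[
G=\beta X+\beta'Y=\beta\,u\cdot z+f .
\]
This is nonconstant, since $\partial_wG=\beta$, and $\partial_vG=q$ if
$\beta=0$.

(ii) Let $p_0$ be the density of $\xi+\zeta+e'w'$. The orthogonality
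conditions give
\[
\frac{p(z+tu)}{p(z)}\,\R{e}^{tu\cdot z+t^2|u|^2/2}
=\int \R{e}^{tr}\,\frac{p_0(z-rw)}{p(z)}\,\nu(dr).
\]
If $\mathcal J=0$, the left side is unchanged when $z$ is translated along
$w'$. By uniqueness of Laplace transforms, so is $p_0(z-rw)/p(z)$ for
$\nu$-almost every $r$, and then for every real $r$ by analyticity. Hence
$\partial_{w'}L(z)=(\partial_{w'}\log p_0)(z-rw)$ for all $z$ and $r$. This
makes $\partial_{w'}L$ constant along $w$.
\end{IEEEproof}

Call a local model {\it $M$-bounded} if $\E|\zeta|^2\le M$ and its four
vectors have lengths in $[1/M,M]$. Call a subset of $\B{R}^2$ {\it monotone}
if $(r-\tilde r)(t-\tilde t)\ge0$ for any two of its points $(r,t)$ and
$(\tilde r,\tilde t)$.

\begin{lemma}\label{Compact}
For all $M,\eta>0$ there is $\delta=\delta(M,\eta,\nu)>0$ such that the
following hold in every $M$-bounded local model.

(i) If a measurable function $(R,T)$ of $z$ takes values in a monotone set
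and
\[
\E(R-X)^2+\E(T-X+Y)^2\le\delta ,
\]
then $\mathcal J\le\eta$.

(ii) If $\nu$ has a density and $\mathcal J\le\delta$, then
\[
\E(\partial_{w'}\partial_uL)^2+\E(\partial_{w'}\partial_wL)^2\le\eta .
\]
\end{lemma}

\begin{IEEEproof}
Suppose there is a sequence of counterexamples with $\delta\to0$. After
rotations and passage to a subsequence, $d$ and the direction of $w'$ are
fixed, the four vectors converge, and $\zeta$ converges in law. The limit is
a local model. The densities converge locally uniformly with all their
derivatives, and also in $L^1$.

By \eqref{Tweedie}, each moment of $\nabla L(z)$ and $\nabla^2L(z)$ is
bounded along the sequence. Hence their second moments converge. The same
applies to the log density $L'$ of $z'$. Since $u\perp w'$,
\[
\mathcal J=\E(\partial_uL)^2-\E(\partial_uL')^2 ,
\]
so $\mathcal J$ converges too. In case (ii), the limit contradicts
Lemma~\ref{Exact}(ii).

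In case (i), the densities are bounded below on compact sets, uniformly
along the sequence. A further subsequence of the functions $(R,T)$ therefore
converges almost everywhere to the pair $(X,X-Y)$ of the limit model. By
continuity, the range of this pair is monotone. A monotone set has no
interior, so $\nabla X$ and $\nabla Y$ are nowhere linearly independent.
Lemma~\ref{Exact}(i) gives $\mathcal J=0$ in the limit, a contradiction.
\end{IEEEproof}

The next lemma removes the dependence on $N$.

\begin{lemma}\label{Reduction}
Let $i\ne j$ and let $h\in\B{R}^N$ satisfy $1\le|h|\le b/a$. There is an
invertible linear change of variables $y\mapsto(z,z^\perp)$ such that, given
$z^\perp$, the vector $z$ follows a local model with
\begin{gather*}
X=y_i-\bar g_i,\qquad Y=-h\cdot\bar g,\\
\partial_{w'}\partial_uL=-\partial_j\bar g_i,\qquad
\partial_{w'}\partial_wL=-\partial_j\bar c_i .
\end{gather*}
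Its value of $\mathcal J$, as a function of $z^\perp$, satisfies
$\mathcal J\le b$ and $\E\mathcal J=J_{ij}$. For $M\ge C$, the model is
$M$-bounded with probability at least $1-C/M$.
\end{lemma}

\begin{IEEEproof}
Put $w_k=\Sigma^{-1/2}\B{1}_k$ and
\[
u=\Sigma^{1/2}\B{1}_i,\quad u'=\Sigma^{1/2}h,\quad w=w_i,\quad w'=w_j .
\]
Let $\Pi$ be the orthogonal projection onto the span of these four vectors.
Set $z=\Pi\Sigma^{-1/2}y$, $z^\perp=\Sigma^{-1/2}y-z$, and
\[
\xi=\Pi\Sigma^{-1/2}g,\qquad \zeta=\Pi\sum_{k\ne i,j}e_kw_k .
\]
Then $z=\xi+\zeta+e_iw+e_jw'$, and $(\xi,e_i,e_j)$ is independent of
$(\zeta,z^\perp)$. The product $u\cdot w_k$ is one for $k=i$ and zero
otherwise. So we have a local model given $z^\perp$, with $u\cdot z=y_i$.

The four identities follow from \eqref{Tweedie}. Knowing $y_{-j}$ is the same
as knowing $(z',z^\perp)$, so $\E\mathcal J=J_{ij}$. Also
$|u|^2=\Sigma_{ii}\le b$. The lengths of the four vectors are bounded above
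and below in terms of $a,b$. Finally, $\E|\zeta|^2\le4\sigma^2/a$, and
Markov's inequality gives the last assertion.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{Lower}}

Consider an RKHS estimate, and let $Q$ be the inverse of the kernel matrix
it uses. Let $H$ have entries $Q_{ik}/Q_{ii}$. Its operator norm is at most
$b/a$, and its diagonal entries are one. Define
\[
R_i=y_i-\hat g_i,\qquad T_i=R_i+(H\hat g)_i .
\]
Optimality in the $i$th coordinate of \eqref{ghat} says that $R_i$ minimizes
$W_i(r)+\gamma Q_{ii}(r-T_i)^2$ over $r$. Adding the inequalities that express
this for two data vectors shows that $(R_i,T_i)$ takes values in a monotone
set. This property of possibly nonconvex proximity operators is well known
\cite{GN}, and it is also used to bound excess error in \cite{Liu}. Put
\[
D_i=(\hat g_i-\bar g_i)^2+[(H-\B{I})(\hat g-\bar g)]_i^2 .
\]
Then $\sum_iD_i\le C|\hat g-\bar g|^2$.

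If $J\ge\eta$, at least $N\eta/(2b)$ indices have $J_i\ge\eta/2$. Fix such an
$i$, choose $j$ with $J_{ij}=J_i$, and apply Lemma~\ref{Reduction} with $h$
equal to row $i$ of $H$. In the resulting local model,
\[
D_i=(R_i-X)^2+(T_i-X+Y)^2 .
\]
We have $\mathcal J>\eta/4$ with probability at least $\eta/(4b)$. Choose
$M=M(\eta,a,b,\nu)$ so that the model fails to be $M$-bounded with
probability at most $\eta/(8b)$. By Lemma~\ref{Compact}(i),
\[
\E(D_i|z^\perp)>\delta_0:=\delta(M,\eta/4,\nu)
\]
with probability at least $\eta/(8b)$. Summing over these $i$ yields
\[
C\,\E|\hat g-\bar g|^2\ge N\delta_0\eta^2/(16b^2).
\]
This bounds $\Delta$ from below. The last assertion follows from
$\E|\bar g-g|^2\le Nb$. \hfill$\blacksquare$

\subsection{Lemmas for log-concave noise}

In this subsection $\nu$ is log-concave.

\begin{lemma}\label{Sets}
Let $f$ be $\bar g_i$ or $\bar c_i$. Then $|\nabla f|\le C$, and for every
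set $S$ of indices,
\[
\E\var(f|y_{-S})\le
C|S|\Big(\sum_{j\in S}\E(\partial_jf)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{IEEEproof}
By log-concavity and \eqref{Tweedie}, the Jacobian of $\bar c$ lies between
$0$ and $\Sigma^{-1}$. This bounds $\nabla f$. Apply \eqref{KLS} to the law
of $y_S$ given $y_{-S}$ and take expectations. The result follows from the
Cauchy--Schwarz inequality, the gradient bound, and $\E|y_S|^4\le C|S|^2$.
\end{IEEEproof}

Put $s=a/2$ and write $g=g^\circ+\sqrt s\,\xi$, where
$g^\circ\sim\B{N}(0,\Sigma-s\B{I})$ and $\xi\sim\B{N}(0,\B{I})$ are
independent. For $\alpha\in[0,1]^N$, define the {\it degraded data}
\[
\tilde y_l=\alpha_ly_l+\sqrt{s(1-\alpha_l^2)}\;\omega_l ,
\]
where $\omega$ is a further independent standard Gaussian vector. Thus
$\alpha_l=1$ keeps measurement $l$, and $\alpha_l=0$ erases it.

The next lemma is similar in spirit to the pinning lemma of
\cite{Montanari}, where revealing a few variables weakens correlations. Here
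we hide a few measurements instead. The idea of applying a Poincar\'e
inequality to a derivative comes from \cite{Chatterjee}.

\begin{lemma}\label{Degrade}
For every $\varepsilon>0$ there is $n=n(\varepsilon,a,b,\nu)$ with the
following property. For each $i$ there is $\alpha$, with $\alpha_i=0$ and
with $\alpha_l<1$ for at most $n$ indices, such that $\var(g_i|\tilde y)$ has
standard deviation at most $\varepsilon$.
\end{lemma}

\begin{IEEEproof}
We keep $\alpha_i=0$, so that
$\var(g_i|\tilde y)=s+\var(g_i^\circ|\tilde y)$. Products with $\alpha$ are
taken componentwise. For the joint law of $(g^\circ,\tilde y)$ we may write
$\tilde y=\alpha g^\circ+\alpha e+\sqrt s\,\xi'$, with an independent
standard Gaussian $\xi'$ that does not vary with $\alpha$.

{\it Step 1: a formula for the variance.}
Let $V_l$ be the negative log density of $\alpha_le_l+\sqrt s\,\xi_l'$. By
log-concavity and \eqref{Tweedie}, $0\le V_l''\le1/s$, and the conditional
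variance of $\xi_l'$ given this sum is at most one. Up to sign,
$s^{3/2}V_l'''$ is the corresponding third central moment. The conditional
law is log-concave or a point mass, so $|V_l'''|\le C$.

With $P=(\Sigma-s\B{I})^{-1}$, the density of $g^\circ$ given $\tilde y$ is
proportional to $\exp(-\Phi)$, where
\[
\Phi(x)=\frac12x^\R{T}Px+\sum_lV_l(\tilde y_l-\alpha_lx_l).
\]
Let $B$ be an independent Brownian motion, and solve
\[
dZ_t=-\nabla\Phi(Z_t)\,dt+\sqrt2\,dB_t,\qquad Z_0=g^\circ .
\]
This process is stationary given $\tilde y$. Put $r_t=\tilde y-\alpha Z_t$
and
\[
H_t=\nabla^2\Phi(Z_t)=P+\R{diag}[\alpha_l^2V_l''(r_{t,l})].
\]
The eigenvalues of $H_t$ lie in $[1/b,4/a]$. The derivative $\rho_t$ of $Z_t$
with respect to the $i$th coordinate of its starting point satisfies
\[
\dot\rho_t=-H_t\rho_t,\qquad\rho_0=\B{1}_i,\qquad
|\rho_t|\le \R{e}^{-t/b}.
\]
The semigroup $\mathcal P_t$ of the diffusion obeys the covariance formula
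$\var f=\int_0^\infty\E(\nabla f\cdot\nabla\mathcal P_tf)\,dt$ under its
stationary law \cite{HS,BGL}. Hence
\begin{equation}\label{HS}
\var(g_i^\circ|\tilde y)=\int_0^\infty\E(\rho_{t,i}|\tilde y)\,dt .
\end{equation}

{\it Step 2: the choice of $\alpha$.}
We wish to erase the measurements at which $\rho_t$ is large. Erasing them
changes $\rho_t$, so we use a fixed point. Let
\[
A_l(\alpha)=\int_0^\infty\E|\dot\rho_{t,l}|\,dt .
\]
Then $|\E\rho_{t,l}|\le A_l(\alpha)$ for all $t$, and Minkowski's inequality
gives $|A(\alpha)|\le4b/a$. For fixed $(g^\circ,e,\xi',B)$, both $Z_t$ and
$\dot\rho_t$ are continuous in $\alpha$. By dominated convergence, so is $A$.
Given $\tau>0$, Brouwer's theorem provides $\alpha$ with $\alpha_i=0$ and
\[
\alpha_l=\min\{1,\max\{0,\,2-A_l(\alpha)/\tau\}\},\qquad l\ne i .
\]
For $l\ne i$, $\alpha_l<1$ implies $A_l>\tau$. So at most
$1+[4b/(a\tau)]^2$ measurements are degraded. Also, $\alpha_l>0$ implies
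$A_l<2\tau$. Since $|\E\rho_t|\le1$, the $\ell^4$ norm satisfies
\begin{equation}\label{Mean}
\|\alpha\,\E\rho_t\|_4\le\sqrt{2\tau}\qquad\text{for all }t .
\end{equation}

{\it Step 3: concentration.}
Let $\mathcal D$ denote the derivative with respect to all the inputs
$(g^\circ,e,\xi',B)$, with the Cameron--Martin norm for $B$. Their joint law
satisfies a Poincar\'e inequality with constant $C$. Applying it to a bounded
centered $f$ and to $f^2$ gives
\begin{equation}\label{L4}
\E f^4\le C\,\E|\mathcal Df|^4 .
\end{equation}
A first variation of the inputs changes $Z_t$ according to
\[
\frac{d}{dt}\delta Z_t=-H_t\,\delta Z_t
+\R{diag}[\alpha_lV_l'']\,\delta\tilde y+\sqrt2\,\delta\dot B_t .
\]
As $H_t\succeq\B{I}/b$, the operator norm of $\mathcal Dr_t$ is at most $C$
for all $t$. Let $\Gamma_{t,t'}$ be the propagator of $\dot\rho=-H\rho$,
which is a contraction. Then
\[
\mathcal D\rho_t=-\int_0^t\Gamma_{t,t'}\,
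\R{diag}[\alpha_l^2V_l'''(r_{t',l})\rho_{t',l}]\;\mathcal Dr_{t'}\,dt' .
\]
Write $\|\cdot\|_{S_4}$ for the $\ell^4$ norm of the singular values. It
follows that
\[
\Big(\sum_l|\mathcal D\rho_{t,l}|^4\Big)^{1/4}
\le\|\mathcal D\rho_t\|_{S_4}
\le C\int_0^t\|\alpha\rho_{t'}\|_4\,dt' .
\]
Set $m(t)=(\E\|\rho_t-\E\rho_t\|_4^4)^{1/4}$. By \eqref{Mean}, \eqref{L4} and
Minkowski's inequality,
\[
m(t)\le C\int_0^t[m(t')+\sqrt{2\tau}\,]\,dt' .
\]
Gronwall's lemma gives $m(t)\le\sqrt{2\tau}\,\R{e}^{Ct}$. The standard
deviation of \eqref{HS} is therefore at most
\[
\int_0^\infty\min\{\sqrt{2\tau}\,\R{e}^{Ct},\,\R{e}^{-t/b}\}\,dt .
\]
This is below $\varepsilon$ for a small enough
$\tau=\tau(\varepsilon,a,b,\nu)$.
\end{IEEEproof}

\begin{lemma}\label{Cavity}
For the degraded data of Lemma~\ref{Degrade}, put
\[
\mu=\E(g_i|\tilde y),\quad v=\E\var(g_i|\tilde y),\quad r=y_i-\mu .
\]
Then $v\in[a,b]$. As $\varepsilon\to0$, both
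\[
\E(\bar c_i|y_i,\tilde y)-\psi_v(r)\quad\text{and}\quad
\E(\bar g_i|y_i,\tilde y)-\mu-v\psi_v(r)
\]
tend to zero in $L^2$, uniformly in $N$, $\Sigma$ and $i$.
\end{lemma}

\begin{IEEEproof}
Since $\alpha_i=0$, we have $a\le\var(g_i|g_{-i})\le v\le b$.

Let $\tilde p$ be the density of $\tilde y$, and let
$k=\alpha\,\Sigma\B{1}_i$. Weighting the joint law by
$\exp(tg_i-t^2\Sigma_{ii}/2)$ translates $\tilde y$ by $tk$. Thus
$\Lambda(t)=\log\E[\exp(tg_i)|\tilde y]$ is given by
\[
\Lambda(t)=t^2\Sigma_{ii}/2+\log\tilde p(\tilde y-tk)
-\log\tilde p(\tilde y).
\]
It follows that $\Lambda''(t)$ is the conditional variance of $g_i$ evaluated
at the data $\tilde y-tk$. The same change of measure and the
Cauchy--Schwarz inequality give
\begin{equation}\label{Cumulant}
\E|\Lambda''(t)-v|\le\varepsilon\exp(bt^2/2).
\end{equation}

To prove uniform convergence, it suffices to consider a sequence of models
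along which $\varepsilon$ is summable and $v\to v_0$. Let $\pi$ be the law of
$g_i^\circ-\mu$ given $\tilde y$. Integrating \eqref{Cumulant} twice shows
that, almost surely, the moment generating function of $\pi$ converges to
that of $\B{N}(0,v_0-s)$. So $\pi$ converges weakly to this law.

Given $\tilde y$, the variable $r$ has density $q=\pi*p_s$. Formula
\eqref{Tweedie} gives $\bar c_i=\E(\xi_i|y)/\sqrt s$, and then
\begin{align*}
\E(\bar c_i|y_i,\tilde y)&=-q'(r)/q(r),\\
\E(\bar g_i|y_i,\tilde y)-\mu
&=\frac{\int xp_s(r-x)\,\pi(dx)-sq'(r)}{q(r)} .
\end{align*}
For fixed $r$, the functions $p_s(r-x)$, $p_s'(r-x)$ and $xp_s(r-x)$ are
bounded and continuous in $x$. The right sides therefore converge pointwise
to $\psi_{v_0}(r)$ and $v_0\psi_{v_0}(r)$, and $q\to p_{v_0}$ in $L^1$. So the
two differences in the lemma tend to zero in probability.

Their fourth moments are bounded. Indeed, each term is either a conditional
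expectation of a Gaussian variable of bounded variance, or is bounded by
$C(1+|r|)$. This gives convergence in $L^2$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{Upper}}

Fix $\beta>0$. We claim that there is $\delta_1=\delta_1(\beta,a,b,\nu)>0$
such that, whenever $J_i\le\delta_1$, some $v_i\in[a,b]$ and some random
variable $r_i$ make
\begin{align*}
A_i&=\bar c_i-\psi_{v_i}(r_i),\\
B_i&=y_i-\bar g_i-[r_i-v_i\psi_{v_i}(r_i)]
\end{align*}
satisfy $\E(A_i^2+B_i^2)\le8\beta$.

Choose $\varepsilon$ so that both differences in Lemma~\ref{Cavity} have
second moment at most $\beta$, and take $v_i=v$ and $r_i=r$ from that lemma.
This fixes $n$ in Lemma~\ref{Degrade}. The set $S=\{l\ne i:\alpha_l<1\}$ has
at most $n$ elements, and $y_{-S}$ is a function of $(y_i,\tilde y)$. For
$f=\bar g_i$ or $\bar c_i$, Lemma~\ref{Sets} therefore gives
\[
\E[f-\E(f|y_i,\tilde y)]^2
\le Cn^{3/2}\max_{j\ne i}[\E(\partial_jf)^2]^{1/2}.
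\]
The maximum tends to zero with $J_i$, uniformly in $N$ and $\Sigma$. To see
this, apply Lemma~\ref{Reduction} with $h=\B{1}_i$. Outside an event of
probability at most $C/M+J_i/\delta$, the local model is $M$-bounded and has
$\mathcal J\le\delta$. Use Lemma~\ref{Compact}(ii) there, and use
$|\nabla f|\le C$ on the exceptional event. Thus the right side is at most
$\beta$ for small enough $\delta_1$, and the claim follows from the triangle
inequality.

At the other locations take $v_i=b$ and $r_i=y_i$, so that
$\E(A_i^2+B_i^2)\le C$. There are at most $NJ/\delta_1$ such locations.

Let $\hat g$ solve \eqref{ghat} with $W_i=W^{v_i}$ and $\gamma=1/(2\lambda)$.
This problem is strongly convex, and its optimality condition is
$(\Sigma^{-1}\hat g)_i\in\partial W_i(y_i-\hat g_i)$. Put $D=\hat g-\bar g$.
By \eqref{Subgradient} and the monotonicity of $\partial W_i$,
\[
(\Sigma^{-1}D+A)\cdot(B-D)\ge0 .
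\]
Hence $|D|^2/b\le|D|(|A|+|B|/a)+|A||B|$, which gives
$|D|^2\le C(|A|^2+|B|^2)$. Therefore
\[
\frac1N\E|\hat g-\bar g|^2\le C(\beta+J/\delta_1).
\]
Taking $\beta=\eta/(2C)$ and $\delta=\beta\delta_1$ finishes the proof.
\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{Kernel}}

Fix $j\ne i$, and put $\kappa=\Sigma_{ij}/\Sigma_{ii}$, $c=\Sigma^{-1}g$ and
$m_i=\E(g_i-\bar g_i)^2$. The error $g_i-\bar g_i$ is orthogonal to functions
of $y$. It follows that $\E(\bar g_ie_i)=m_i$ and
$\E[\bar g_i(y_j-\kappa y_i)]=0$. Substituting $y=\Sigma c+e$ gives
\[
\kappa m_i=\E(\bar g_ie_j)
+\sum_{k\ne i}(\Sigma_{jk}-\kappa\Sigma_{ik})\,\E(\bar g_ic_k).
\]
The variables $e_k$ and $c_k$ are centered and independent of $y_{-k}$. Their
variances are $\sigma^2$ and at most $1/a$. Subtracting
$\E(\bar g_i|y_{-k})$ from $\bar g_i$ shows that, for $k\ne i$,
\[
|\E(\bar g_ie_k)|\le\sigma\sqrt{J_i},\qquad
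|\E(\bar g_ic_k)|\le\sqrt{J_i/a}.
\]
Since $|\kappa|\le b/a$, the bound on row sums gives
$|\kappa|m_i\le C\sqrt{J_i}$.

Finally, write $g$ as the sum of independent vectors with laws
$\B{N}(0,\Sigma-a\B{I})$ and $\B{N}(0,a\B{I})$. Revealing the first can only
lower $m_i$. So $m_i$ is at least the minimum variance for one $\B{N}(0,a)$
variable observed in noise $\nu$, which is positive because $\sigma>0$. This
proves $\Sigma_{ij}^2\le CJ_i$. The second assertion follows from
Proposition~\ref{Lower}. \hfill$\blacksquare$

\subsection{Details of Example \ref{Paley}}\label{PaleyProof}

For a nonzero square $t$ modulo $N$, the permutation $j\mapsto i+t(j-i)$
fixes $i$ and preserves the joint law of $(g,y)$. Each $j\ne i$ has an orbit
of size $(N-1)/2$, on which $\E(\partial_j\bar g_i)^2$ is constant. Since
$|\nabla\bar g_i|\le C$, this constant is at most $C/N$. Lemma~\ref{Sets}
with $S=\{j\}$ now gives $J_{ij}\le CN^{-1/2}$.

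\end{document}
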